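# Harmless Alignment Has a Shannon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization against an ensemble of $m$ Gaussian reward models whose error covariance is unknown. An update is *harmless* if it does not lower the expected true reward, whatever the true reward and the covariance are. We determine how far such an update can move from the reference policy. At signal-to-noise ratio $\rho$, it can reach responses of reference probability $e^{-m\kappa}$ when $\kappa<\frac12\log(1+\rho^2)$, and no harmless algorithm can guarantee this when $\kappa$ is larger. The limit is attained by a best-of-$N$ rule that subtracts its own reaction to a placebo reward model. Its true reward stochastically dominates that of the reference under arbitrary correlations between responses. We also find the exact capacity for known covariance, for unequal members, and for symmetric or median-zero errors. The capacity is zero if the errors are only known to be unbiased, or if they share a component of unknown size.

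## 1 Introduction

Alignment methods improve a reference policy by optimizing a learned reward. That reward contains errors, and optimizing it too hard lowers the true reward (Gao et al., 2023). Banerjee, Saha and Gopalan (2024) model the errors as Gaussian with covariance $\Sigma$ and study the chance of ending up worse than the reference. They prove that the trust region weighted by $\Sigma$ minimizes this chance among local quadratic trust regions.

**Challenges of Leaving the Local Regime.** Their theorem requires $\Sigma$ to be known. It also requires steps smaller than the least reference probability, a condition they point out cannot be met at sequence scale. In practice one has a small ensemble of reward models and wants to promote responses that the reference rarely produces. It is not evident that any guarantee against degradation survives in this regime.

**Example Illustration.** Suppose a common response is scored exactly, and a response of reference probability $10^{-3}$ is scored by five noisy members. Let the rare response be slightly worse. A long search against the ensemble mean selects it with probability close to $1/2$. A search against the ensemble minimum selects it with probability close to $1/32$. Both lower the expected true reward. A rule that avoids this must act as a statistical test of level $10^{-3}$, so the ensemble size limits how rare a response can be promoted.

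With many responses, separate tests are not enough. Several responses can pass together, and which one wins under pure noise depends on correlations that five members cannot estimate. Any resulting bias is harmful for some true reward. We therefore ask:

*How far can an ensemble of $m$ reward models move a policy, if the update may never lower the expected true reward?*

**Contributions.** First, we prove a limit that holds for every harmless algorithm, and show that with unknown covariance each member is worth exactly $\frac12\log(1+\rho^2)$ nats. Second, we introduce **Placebo-Corrected Selection (PCS)**, which is exactly harmless and attains this rate for any number of correlated responses. Its finite-sample guarantee is optimal up to one degree of freedom and a constant number of nats. An iterated version never gets worse as the search grows. Third, we determine the capacity under six other assumptions on the errors. This quantifies the thesis of Banerjee et al. that alignment must incorporate reward uncertainty.

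**Related Work.** Ensembles mitigate overoptimization (Coste et al., 2024), although shared errors (Eisenstein et al., 2024) and heavy tails (Kwa et al., 2024) remain problems. Recent theory bounds the regret of search against an ensemble (Afrin and Shihab, 2026), the convergence of ensemble-aligned policies (Monteiro Paes et al., 2026), and the gain available from a given amount of preference data (Aouad et al., 2026). Pessimistic methods (Huang et al., 2025; Barla et al., 2026), high-confidence improvement (Thomas et al., 2015) and quantilizers (Taylor, 2016) allow, respectively, an additive error, a failure probability and a multiplicative loss. To our knowledge, no earlier work determines how much optimization is compatible with zero expected harm.

Several of our tools are classical. The impossibility proofs use similar tests (Lehmann and Romano, 2005) and Stein's lemma. The same Student bound is the sphere-packing bound of Shannon (1959). PCS starts from comparisons with a control (Dunnett, 1955), and its correction uses the sampling device of Karp and Luby (1983). The update in Section 4.2 is a known form of expedient learning (Schlag, 1998; Börgers et al., 2004) and of tournament sampling (Dathathri et al., 2024). We analyze it as a sequence of bets (Kelly, 1956; Ramdas et al., 2020). Our contribution is to show that the limits for testing one response are attained, with exact harmlessness, when selecting among arbitrarily many.

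## 2 Preliminaries

**Notations.** We fix a prompt and a finite response set $\mathcal Y$ of any size. Our rules can be run prompt by prompt. A policy is a probability vector on $\mathcal Y$, and $\pi_0$ is the reference. We write $G$ for a standard normal variable, $\Phi$ for its distribution function, $\chi_\nu$ for an independent chi variable with $\nu$ degrees of freedom, and $h$ for binary entropy in nats.

Define $c_\nu(\alpha)$ by $\mathbb P(G>c_\nu(\alpha)\chi_\nu)=\alpha$, and let
$$\beta_\nu(\alpha,\lambda):=\mathbb P\big(G+\lambda>c_\nu(\alpha)\chi_\nu\big).$$
This is the power of the one-sided Student test of level $\alpha$. For $c\ge0$ we have $\mathbb P(G>c\chi_\nu)\le\mathbb E e^{-c^2\chi_\nu^2/2}=(1+c^2)^{-\nu/2}$, so
$$c_\nu(\alpha)^2\le\alpha^{-2/\nu}-1\qquad\text{for }\alpha\le\tfrac12.\tag{1}$$

### 2.1 Mathematical Model

The ensemble consists of $R_j=r+\xi_j\in\mathbb R^{\mathcal Y}$ for $j=1,\dots,m$. The true reward $r$ is arbitrary and unknown.

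**Assumption 1 (Gaussian ensemble).** The errors $\xi_j$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succeq0$ arbitrary and unknown. We call this class of error laws $\mathcal G$.

A *rule* receives $\pi_0$ and $R_1,\dots,R_m$, may randomize, and returns a policy. Let $\hat y$ be a draw from that policy, and let $\bar\pi$ be the law of $\hat y$ over all sources of randomness.

**Definition 1 (Harmless rule).** A rule is *harmless* for a class $\mathcal P$ of error laws if $r^\top\bar\pi\ge r^\top\pi_0$ for every $\pi_0$, every $r$ and every law in $\mathcal P$. It is *strongly harmless* if, in all these cases, $\bar\pi(r\ge a)\ge\pi_0(r\ge a)$ for every $a$.

A strongly harmless rule therefore lowers no quantile of the true reward and no increasing expected utility.

We measure the strength of a rule on one Gaussian benchmark, with rewards in units of the noise. A *$q$-instance* consists of $\mathcal Y,\pi_0,r$, a level $a$ with $\pi_0(r\ge a)\ge q$, and errors in $\mathcal G$ satisfying
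$$\operatorname{Var}\big(\xi_j(y)-\xi_j(y')\big)\le1\qquad\text{for all }y,y'.\tag{2}$$
A rule *succeeds* at tolerance $\rho>0$ if $r(\hat y)>a-\rho$. In other words, it must come within $\rho$ of the best $q$-fraction of the reference.

**Definition 2 (Capacity).** Let $\mathrm{Suc}_{\mathcal P}(m,q,\rho)$ be the supremum, over rules harmless for $\mathcal P$, of the worst-case success probability over $q$-instances. The class has *capacity* $C$ if, as $m\to\infty$, $\mathrm{Suc}_{\mathcal P}(m,e^{-m\kappa},\rho)$ tends to $1$ for $0<\kappa<C$ and to $0$ for $\kappa>C$.

## 3 Capacity of Harmless Alignment

We begin with a limit that holds on each instance. It depends on
$$z_{\max}:=\min_{r_0\in\mathbb R}\|r-r_0\mathbf 1\|_{\Sigma^{-1}},$$
the quantity that also determines the optimal local risk $\Phi(-z_{\max})$ of Banerjee et al.

**Theorem 1 (Limit on Amplification).** *Let a rule be harmless for $\mathcal G$. For every non-constant $r$, every $\Sigma\succ0$ and every set $A$ with $0<\pi_0(A)<1$,*
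$$\bar\pi(A)\le\beta_{m-1}\big(\pi_0(A),\sqrt m\,z_{\max}\big)\quad\text{if }m\ge2,\qquad\quad\bar\pi(A)\le2\pi_0(A)\quad\text{if }m=1.$$

When the reward is constant, a harmless rule must return $\pi_0$ on average. Its probability of choosing $A$ is therefore a test of size $\pi_0(A)$ at every noise scale, and Student's test is the most powerful such test. Appendix A.2 has the full proof.

**Remark 1.** With one reward model of unknown covariance, no harmless rule can more than double the probability of a set. Hence neither best-of-3 nor KL-regularized optimization at a fixed coefficient is harmless.

**Remark 2.** For $m\ge2$, the bound is attained for every $(r,\Sigma)$ by some reference and some rule. Take the risk-optimal direction $d=\Sigma^{-1}(r-r_0\mathbf 1)$ of Banerjee et al., with $r_0$ the minimizer above. Let $\mu_\pm$ be its normalized positive and negative parts, and set $\pi_0=q\mu_++(1-q)\mu_-$. Return $\mu_+$ if the level-$q$ Student test on the numbers $d^\top R_j$ rejects, and $\mu_-$ otherwise. Under any reward $r'$, the gain is a positive multiple of $(\mathbb P(\text{reject})-q)\,d^\top r'\ge0$. Under $(r,\Sigma)$, equality holds for $A=\operatorname{supp}\mu_+$.

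That rule is told where to move. The next theorem shows that having to find the destination among any number of correlated responses costs almost nothing in the worst case.

**Theorem 2 (Selection Costs One Test).** *For all $m\ge3$, $q\in(0,1)$, $\rho>0$ and $\epsilon\in(0,\frac13]$,*
$$\beta_{m-2}\Big(\frac{\epsilon q}{\log(1/\epsilon)},\sqrt m\rho\Big)-3\epsilon\;\le\;\mathrm{Suc}_{\mathcal G}(m,q,\rho)\;\le\;\beta_{m-1}(q,\sqrt m\rho).$$

**Theorem 3 (Capacity Theorem).** *For every $\rho>0$ the capacities are as follows. Members are independent in all rows but the last. Each positive capacity is attained by strongly harmless rules.*

| Class | What is known about the errors | Capacity (nats per member) |
|---|---|---|
| $\mathcal K$ | $\mathcal N(0,\Sigma)$, with $\Sigma$ given to the rule | $\rho^2/2$ |
| $\mathcal G$ | $\mathcal N(0,\Sigma)$, with $\Sigma$ unknown | $\frac12\log(1+\rho^2)$ |
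| $\mathcal H$ | $\mathcal N(0,\Sigma_j)$, with each $\Sigma_j$ unknown | $\log2-\mathbb E\log(1+e^{-2\rho(\rho+G)})$ |
| $\mathcal S$ | symmetric, with any tails | same as $\mathcal H$ |
| $\mathcal M$ | each $\xi_j(y)-\xi_j(y')$ has median zero | $\log2-h(\Phi(\rho))$ |
| $\mathcal U$ | mean zero | $0$ |
| $\mathcal C$ | $\mathcal G$ plus an independent shared centered Gaussian error of unknown covariance | $0$ |

Section 4 gives the rules, and Appendix A.6 completes both proofs.

**Remark 3.** The four positive values are the Shannon capacities of the Gaussian channel with unlimited bandwidth, with a power constraint, with binary input, and with binary input and hard decisions. At $\rho=2$ they are about $2.89$, $1.16$, $0.91$ and $0.84$ bits. The benchmark is identical in every row, so the differences measure only what is known about reward uncertainty.

**Remark 4.** Most of these limits do not depend on harmlessness being exact. Suppose we only require the expected regret of the output to be at most $L$ times that of the reference. For $L=e^{o(m)}$, the capacities of $\mathcal K,\mathcal G,\mathcal S,\mathcal M$ and $\mathcal U$ are unchanged (Appendix A.6).

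## 4 Placebo-Corrected Selection (PCS)

**Real and Placebo Scores.** Let $m\ge3$. Multiply the $m$ scores of each response by a fixed orthogonal matrix whose first row is $m^{-1/2}\mathbf 1^\top$. Under Assumption 1 this gives independent vectors
$$X\sim\mathcal N(\sqrt m\,r,\Sigma),\qquad W_1,\dots,W_{m-1}\sim\mathcal N(0,\Sigma).$$
We use $W_1$ as a placebo for $X$, since it has the same error law and carries no signal. For candidates $y_1,\dots,y_N$, form two point clouds in $\mathbb R^{m-1}$:
$$Z_i:=(X,W_2,\dots,W_{m-1})(y_i),\qquad Z_i^0:=(W_1,W_2,\dots,W_{m-1})(y_i).$$

**Score Function.** Fix $N\ge2$ and $\epsilon\in(0,\frac12]$, and put $\alpha:=\epsilon/(N-1)$. For a unit vector $u\in\mathbb R^{m-1}$, define
$$\ell_u(z):=u^\top z-c_{m-2}(\alpha)\,\|z-(u^\top z)u\|.$$
For $z\ne0$, the spherical cap $\{u:\ell_u(z)>0\}$ has uniform measure exactly $\alpha$.

Given an incumbent index $k$, let $\operatorname{win}(k,u,Z)$ be the index $i$ maximizing $\ell_u(Z_i-Z_k)$. The incumbent wins if no score is positive. Other ties are broken by an independent uniformly random order.

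**The Algorithm.** Draw $y_1,\dots,y_N$ independently from $\pi_0$, and draw $k$ uniformly. Then take one of two branches.

- *Selection, with probability $1/(1+\epsilon)$.* Output $y_I$, where $I=\operatorname{win}(k,e_1,Z)$ and $e_1$ is the first coordinate vector.
- *Correction, with probability $\epsilon/(1+\epsilon)$.* Draw $i\ne k$ uniformly. If $Z_i^0=Z_k^0$, output $y_i$. Otherwise draw $u$ uniformly from the cap of $Z_i^0-Z_k^0$. Output $y_k$ if $\operatorname{win}(k,u,Z^0)=i$, and output $y_i$ if not.

The first branch maximizes a lower confidence bound on the gain over the incumbent. The second simulates a false promotion on the placebo and reverses it. PCS needs only samples from $\pi_0$ and their scores. It uses neither a covariance estimate nor the sequence probabilities $\pi_0(y)$.

**Theorem 4 (Guarantees of PCS).** *Under Assumption 1:*

(a) *PCS is strongly harmless.*

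(b) *It is worse than the reference draw $y_k$ with probability $\mathbb P(r(\hat y)<r(y_k))\le2\epsilon$.*

(c) *If (2) holds, it competes with noiseless best-of-$N$:*
$$\mathbb P\Big(r(\hat y)>\max_ir(y_i)-\rho\Big)\ge\beta_{m-2}(\alpha,\sqrt m\rho)-2\epsilon.$$

Adding the true reward to the noise can only move the winner to a better response. All possible harm therefore comes from the law of the winner under pure noise. The correction cancels this bias exactly, although the bias depends on the unknown $\Sigma$. The full proof is in Appendix A.3.

### 4.1 Search Without Overoptimization

Split $m=Tb$ members into $T$ blocks of size $b\ge3$. Let $\pi_t$ be the policy obtained by running PCS on block $t$ with reference $\pi_{t-1}$. A draw $\hat y_t$ from $\pi_t$ uses $N^t$ samples from $\pi_0$.

**Proposition 5 (Monotone Scaling).** *Under Assumption 1:*

(a) *For every $r$, $\Sigma$ and $a$, the probability $\mathbb P(r(\hat y_t)\ge a)$ is nondecreasing in $t$.*

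(b) *Fix $T$ and $0<\kappa<\kappa'<\frac12\log(1+\rho^2)$. Take $N=\lceil e^{b\kappa'}\rceil$ and $\epsilon=1/b$. For each $1\le t\le T$, as $b\to\infty$, $\hat y_t$ succeeds at tolerance $\rho$ with probability tending to one, uniformly over $e^{-tb\kappa}$-instances.*

The tolerance does not accumulate across stages. A search whose true reward never declines in distribution can thus run at full capacity.

### 4.2 Non-Gaussian Errors

Let $f:\mathbb R\to(-1,1)$ be odd, and write $D_t(y,y'):=R_t(y)-R_t(y')$. Use one member per round:
$$\pi_t(y):=\pi_{t-1}(y)\Big[1+\sum_{y'}\pi_{t-1}(y')f\big(D_t(y,y')\big)\Big].\tag{3}$$
This is the law of the winner of a duel between two draws from $\pi_{t-1}$, where $y$ beats $y'$ with probability $(1+f(D_t))/2$. The rule returns $\pi_m$. We call $r(y)-r(y')$ the *gap* of the pair.

**Proposition 6 (Repeated Duels).** *Let the members be independent, with arbitrary error laws, and suppose $\mathbb Ef(D_t)\ge0$ for all positive gaps.*

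(a) *For every $a$, $\bar\pi(r\ge a)\ge\pi_0(r\ge a)$.*

(b) *Let $0<\rho'<\rho$, $0<\kappa<C$ and $c_0>0$. Suppose that, for every $t$:*

- *$\mathbb E\log^2(1+f(D_t))\le v$ for all positive gaps;*
- *$\mathbb Ef(D_t)\ge c_0$ for gaps of at least $\rho-\rho'$;*
- *$\mathbb E\log(1+f(D_t))\ge C$ for gaps of at least $\rho'$.*

*If $\pi_0(r\ge a)\ge e^{-m\kappa}$, then*
$$\mathbb P\big(r(\hat y)\le a-\rho\big)\le\frac1{\sqrt m}\Big(1+\frac{(C+\sqrt v)/c_0+\sqrt v}{C-\kappa}\Big).$$

**Remark 5.** We have not determined whether the degree of freedom spent on the placebo is necessary. This matters for small $m$, and PCS does not cover $m=2$. Our results are also worst-case over true rewards. Structural knowledge of $r$ can permit larger harmless updates.

## References

- Afrin, F. and Shihab, I. F. (2026). Evaluator ensembles under reward hacking. arXiv:2608.08002.
- Aouad, A., El Gadarri, A. and Farias, V. F. (2026). Revisiting scaling laws for reward optimization. arXiv:2609.38526.
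- Banerjee, D., Saha, K. and Gopalan, A. (2024). Risk-aware alignment must incorporate reward uncertainty. arXiv:2410.23726.
- Barla, A., Nevali, E., Viano, L. and Cevher, V. (2026). Provably avoiding over-optimization in direct preference optimization without knowing the data distribution. arXiv:2602.06239.
- Börgers, T., Morales, A. and Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica* 72.
- Coste, T., Anwar, U., Kirk, R. and Krueger, D. (2024). Reward model ensembles help mitigate overoptimization. *ICLR*.
- Dathathri, S. et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* 634.
- Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. *JASA* 50.
- Eisenstein, J. et al. (2024). Helping or herding? Reward model ensembles mitigate but do not eliminate reward hacking. *COLM*.
- Gao, L., Schulman, J. and Hilton, J. (2023). Scaling laws for reward model overoptimization. *ICML*.
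- Huang, A. et al. (2025). Is best-of-N the best of them? *ICML*.
- Karp, R. and Luby, M. (1983). Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*.
- Kelly, J. L. (1956). A new interpretation of information rate. *Bell Syst. Tech. J.* 35.
- Kwa, T., Thomas, D. and Garriga-Alonso, A. (2024). Catastrophic Goodhart. *NeurIPS*.
- Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
- Monteiro Paes, L., Mackraz, N., Theobald, B.-J. and Danieli, F. (2026). Theoretical limits of language model alignment. arXiv:2605.07105.
- Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
- Schlag, K. (1998). Why imitate, and if so, how? *J. Econ. Theory* 78.
- Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.* 38.
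- Taylor, J. (2016). Quantilizers: a safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*.
- Thomas, P., Theocharous, G. and Ghavamzadeh, M. (2015). High confidence policy improvement. *ICML*.

## A Proofs

Appendix A.1 contains the two lemmas behind the impossibility results, and Appendix A.2 proves Theorem 1. Appendices A.3 to A.5 analyze the rules. Appendix A.6 combines both directions.

### A.1 Preliminaries

**Lemma A.1 (No Drift Under Pure Noise).** *Let a rule be harmless for $\mathcal P$. Fix a set $A$ and an error law in $\mathcal P$ for which the law of $(\xi_j+t\mathbf 1_A)_{j\le m}$ is continuous in total variation at $t=0$. Then $\bar\pi(A)=\pi_0(A)$ under every constant reward.*

*Proof.* Under the reward $r_0\mathbf 1+t\mathbf 1_A$, harmlessness reads $t\,(\bar\pi(A)-\pi_0(A))\ge0$. Let $t\to0$ from each side. ∎

The continuity condition holds if the errors have a joint density. It also holds if they vanish outside $A$ and have a joint density on $A$.

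**Lemma A.2 (Similar Tests).** *Let $\varphi:\mathbb R^m\to[0,1]$ be measurable, let $q\in(0,1)$, and let $g\sim\mathcal N(0,I_m)$.*

(a) *Suppose $\mathbb E\varphi(\sigma_1g_1,\dots,\sigma_mg_m)=q$ for all $\sigma_j>0$. Then the average of $\varphi$ over the $2^m$ coordinate sign changes equals $q$ almost everywhere.*

(b) *Suppose $\mathbb E\varphi(\sigma g)=q$ for all $\sigma>0$, and let $\rho\ge0$. Then $\mathbb E\varphi(\rho\mathbf 1+g)$ is at most $\beta_{m-1}(q,\sqrt m\rho)$ if $m\ge2$, and at most $2q$ if $m=1$.*

*Proof.* (a) Let $\tilde\varphi$ be the average. Substituting $u_j=x_j^2$, the hypothesis says that
$$\big(\tilde\varphi(\sqrt{u_1},\dots,\sqrt{u_m})-q\big)\prod_ju_j^{-1/2}$$
has zero Laplace transform on $(0,\infty)^m$. It therefore vanishes almost everywhere.

(b) For $m=1$, part (a) gives $\varphi\le2q$ almost everywhere. For $m\ge2$, the same argument in the variable $\|x\|^2$ shows that $\varphi$ averages to $q$ on almost every centered sphere. On each sphere, the density of $\rho\mathbf 1+g$ is nondecreasing in $\mathbf 1^\top x$. By the Neyman–Pearson lemma, the expectation is largest when $\varphi$ is the indicator of the cap of measure $q$ around $\mathbf 1$. The union of these caps is
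$$\{x:\sqrt m\,\bar x>c_{m-1}(q)\|x-\bar x\mathbf 1\|\},$$
where $\bar x$ is the mean of the coordinates. Its probability is $\beta_{m-1}(q,\sqrt m\rho)$. ∎

### A.2 Proof of Theorem 1

Let $r_0$ attain the minimum defining $z_{\max}$, and put $v=(r-r_0\mathbf 1)/z_{\max}$. Since $v^\top\Sigma^{-1}v=1$, we have $\Sigma-vv^\top\succeq0$. We may therefore write
$$R_j=r_0\mathbf 1+x_jv+\zeta_j,\qquad x_j\sim\mathcal N(z_{\max},1),\quad\zeta_j\sim\mathcal N(0,\Sigma-vv^\top),$$
with all terms independent. Let $\varphi(x)$ be the probability that $\hat y\in A$ given $x=(x_1,\dots,x_m)$.

If instead $x_j\sim\mathcal N(0,\sigma^2)$, the ensemble has constant true reward and covariance $\Sigma+(\sigma^2-1)vv^\top\succ0$. By Lemma A.1, $\mathbb E\varphi(\sigma g)=\pi_0(A)$ for every $\sigma>0$. Lemma A.2(b) gives the claim. ∎

### A.3 Proof of Theorem 4

Condition on the candidates, and write $r_i=r(y_i)$.

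**Step 1: the signal can only help.** Let $\tilde Z_i=Z_i-\sqrt m\,r_ie_1$ and $s_i=\ell_{e_1}(\tilde Z_i-\tilde Z_k)$. Then
$$\ell_{e_1}(Z_i-Z_k)=\sqrt m(r_i-r_k)+s_i.$$
Thus $I$ maximizes $\sqrt m\,r_i+s_i$, while $I^0:=\operatorname{win}(k,e_1,\tilde Z)$ maximizes $s_i$. Adding the two optimality inequalities gives
$$r_I\ge r_{I^0}.\tag{4}$$

**Step 2: the law of the correction.** Let $U$ be uniform on the sphere, and set
$$p_{ki}:=\mathbb P\big(\operatorname{win}(k,U,Z^0)=i\mid Z^0\big).$$
An index $i\ne k$ can win only if $Z_i^0\ne Z_k^0$ and $U$ lies in the cap of $Z_i^0-Z_k^0$, which has measure $\alpha$. Given $(k,i)$ and $Z^0$, the correction therefore outputs index $k$ with probability $p_{ki}/\alpha$, and index $i$ otherwise. Since $(N-1)\alpha=\epsilon$, it outputs index $j$ with probability
$$\frac1{N(N-1)}\Big[\sum_{i\ne j}\frac{p_{ji}}\alpha+\sum_{k\ne j}\Big(1-\frac{p_{kj}}\alpha\Big)\Big]=\frac{1+\epsilon-\sum_kp_{kj}}{N\epsilon}.$$

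**Step 3: exact cancellation.** The coordinate vectors of $Z^0$ are independent centered Gaussians with a common covariance. Its law is therefore unchanged when all its points are rotated together, and it equals the law of $\tilde Z$. Hence $\mathbb E\,\frac1N\sum_kp_{kj}=\mathbb P(I^0=j)$. Mixing the two branches, the output index $J$ satisfies
$$\mathbb P(J=j)=\frac1N+\frac{\mathbb P(I=j)-\mathbb P(I^0=j)}{1+\epsilon}.\tag{5}$$
Sum (5) over $\{j:r_j\ge a\}$. By (4), the second term contributes a nonnegative amount. Averaged over the candidates, the first term contributes $\pi_0(r\ge a)$. This proves (a).

**Step 4: accuracy.** Condition also on $k$. Each $s_i$ is distributed as
$$\sigma_{ik}\big(G-c_{m-2}(\alpha)\chi_{m-2}\big),\qquad\sigma_{ik}^2:=\operatorname{Var}\big(\xi_1(y_i)-\xi_1(y_k)\big).$$
So with probability at least $1-(N-1)\alpha=1-\epsilon$, all $s_i$ are at most $0$. On that event, for every $j$,
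$$\sqrt m\,r_I\ge\sqrt m\,r_I+s_I\ge\sqrt m\,r_j+s_j.\tag{6}$$
The correction branch has probability less than $\epsilon$. Taking $j=k$, for which $s_k=0$, gives (b). For (c), let $j$ index a best candidate. Since $\sigma_{jk}\le1$, we have $s_j>-\sqrt m\rho$ with probability at least $\beta_{m-2}(\alpha,\sqrt m\rho)$. ∎

### A.4 Proof of Proposition 5

Block $t$ is independent of $\pi_{t-1}$. By Theorem 4(a), $\pi_t(r\ge a)$ is a submartingale for every $a$. This proves (a).

For (b), let $A=\{r\ge a\}$ and $B=\{r\le a-\rho\}$. Then $\pi_t(B)$ is a supermartingale.

**Step 1: one stage.** Condition on the first $t$ blocks, and let $\psi$ be the law of the selected response $y_I$ at stage $t$. By symmetry we may take $k=N$. The other candidates are exchangeable, so
$$\psi(A)\ge(N-1)\,\pi_{t-1}(A)\,\mathbb P(I=1\mid y_1\in A).$$
Let $I'$ be the winner when candidate $1$ is removed, using the same tie-breaking order. Then $y_{I'}$ is independent of $y_1$, and $I'=I$ unless $I=1$. Hence
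$$\mathbb P(y_{I'}\in B)\ge\psi(B)-\frac1{N-1}.$$

Suppose $y_1\in A$, all $s_i\le0$, and $s_1>-\sqrt b\rho$. Then (6) gives $y_I\notin B$. If also $y_{I'}\in B$, it follows that $I=1$.

Let $\delta_t$ be the conditional probability, given $y_1\in A$, that one of these inequalities on the $s_i$ fails. Set $\delta_t=0$ if $\pi_{t-1}(A)=0$. Since $\pi_t\ge\psi/(1+\epsilon)$ and $\psi(B)\ge\pi_t(B)-\epsilon$, we obtain
$$\pi_t(A)\ge\frac{N-1}{1+\epsilon}\,\pi_{t-1}(A)\Big(\pi_t(B)-\epsilon-\frac1{N-1}-\delta_t\Big).\tag{7}$$

**Step 2: iteration.** Step 4 of Appendix A.3 gives
$$\mathbb E\delta_t\le\epsilon+1-\beta_{b-2}(\alpha,\sqrt b\rho).$$
By (1), $\limsup_b c_{b-2}(\alpha)^2\le e^{2\kappa'}-1<\rho^2$. Since $\chi_{b-2}/\sqrt b\to1$ in probability, $\mathbb E\delta_t\to0$ uniformly over instances.

Fix $\eta>0$. With probability $1-o(1)$, all of $\delta_1,\dots,\delta_t$ are at most $\eta/4$. If also $\pi_1(B),\dots,\pi_t(B)$ all exceeded $\eta$, then for large $b$, (7) would give
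$$\pi_t(A)\ge(\eta N/8)^te^{-tb\kappa}>1.$$
So with probability $1-o(1)$, the supermartingale is at most $\eta$ at some stage up to $t$. Optional stopping gives $\mathbb E\pi_t(B)\le\eta+o(1)$. Since $\eta$ is arbitrary, (b) follows. ∎

### A.5 Proof of Proposition 6

As $f$ is odd, pairs inside a set $E$ cancel in (3), leaving
$$\pi_t(E)-\pi_{t-1}(E)=\sum_{y\in E,\;y'\notin E}\pi_{t-1}(y)\pi_{t-1}(y')f\big(D_t(y,y')\big).\tag{8}$$
If $E$ is an upper level set of $r$, all gaps in this sum are positive, so $\pi_t(E)$ is a submartingale. This proves (a).

For (b), let $A=\{r\ge a\}$, $B=\{r\le a-\rho\}$ and $w_t=\pi_t(r>a-\rho')$. Put $\eta=m^{-1/2}$, and let $F$ be the event that $\pi_t(B)>\eta$ for all $0\le t<m$.

**Step 1: intermediate responses drain $B$.** Apply (8) to the complement of $B$. Pairs with $r(y)>a-\rho'$ and $y'\in B$ have gap at least $\rho-\rho'$. Hence $\pi_t(B)$ falls in conditional expectation by at least $c_0\pi_{t-1}(B)w_{t-1}$. Its total expected fall is at most one, so
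$$\mathbb E\Big[\mathbf 1_F\sum_{t<m}w_t\Big]\le\frac1{c_0\eta}.\tag{9}$$

**Step 2: otherwise $A$ grows at rate $C$.** The weights $\omega(y,y')=\pi_{t-1}(y)\pi_{t-1}(y')/\pi_{t-1}(A)$, over $y\in A$ and $y'\notin A$, sum to at most one. By (8) and concavity,
$$\log\frac{\pi_t(A)}{\pi_{t-1}(A)}\ge L_t:=\sum_{y\in A,\;y'\notin A}\omega(y,y')\log\big(1+f(D_t(y,y'))\big).$$
Thus $\sum_tL_t\le m\kappa$.

Given the past, $L_t$ has mean at least $C(1-w_{t-1})-\sqrt v\,w_{t-1}$ and second moment at most $v$. Let $M$ be the sum of the conditionally centered $L_t$. Then $\mathbb E|M|\le\sqrt{mv}$, and
$$m(C-\kappa)\le(C+\sqrt v)\sum_{t<m}w_t+|M|.$$
Multiply by $\mathbf 1_F$, take expectations and use (9):
$$\mathbb P(F)\le\frac{(C+\sqrt v)/c_0+\sqrt v}{\sqrt m\,(C-\kappa)}.$$
Optional stopping for the supermartingale $\pi_t(B)$ gives $\mathbb E\pi_m(B)\le\eta+\mathbb P(F)$. ∎

### A.6 Proof of Theorems 2 and 3

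**Achievability for $\mathcal G$.** Run PCS with $N=1+\lfloor q^{-1}\log(1/\epsilon)\rfloor$. Then $N\ge2$ and $\alpha\ge\epsilon q/\log(1/\epsilon)$. Some candidate has reward at least $a$ with probability at least $1-e^{-qN}\ge1-\epsilon$. Theorem 4 now gives the lower bound of Theorem 2.

Take $q=e^{-m\kappa}$ and $\epsilon=1/m$. By (1), $\limsup_m c_{m-2}(\alpha)^2\le e^{2\kappa}-1$. The success probability therefore tends to one whenever $\kappa<\frac12\log(1+\rho^2)$.

**Achievability for $\mathcal K$.** Keep these values of $N$ and $\epsilon$, and score candidate $i$ by
$$X(y_i)-X(y_k)-\sigma_{ik}\sqrt{2\log(1/\alpha)}.$$
Under pure noise, each score is positive with probability at most $\alpha$. Given the candidates, we therefore have $\mathbb P(I^0=j)\le(1+\epsilon)/N$, and this probability is a known function of $\Sigma$.

Let the correction output index $j$ with probability $\big((1+\epsilon)/N-\mathbb P(I^0=j)\big)/\epsilon$. Equations (4) to (6) hold as before, so the rule is strongly harmless. It succeeds with probability at least $\Phi(\sqrt m\rho-\sqrt{2\log(1/\alpha)})-3\epsilon$, which tends to one when $\kappa<\rho^2/2$.

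**Achievability for $\mathcal S$, $\mathcal H$ and $\mathcal M$.** Let $C(\cdot)$ be the claimed capacity and let $\kappa<C(\rho)$. By continuity, choose $0<\rho'<\rho$ with $\kappa<C(\rho')$. We verify the hypotheses of Proposition 6. On a benchmark instance, a pair with gap $\delta$ has $D_t\sim\delta+\sigma G$ for some $\sigma\in[0,1]$.

For $\mathcal S$, take $f(x)=\tanh(\rho'x)$. It is odd and increasing, so $\mathbb Ef(D_t)\ge0$ for positive gaps under all symmetric errors. On benchmark instances:

- For $\delta>0$, $\log(1+f(\delta+\sigma G))$ lies in $[-2\rho'|G|,\log2]$. This bounds $v$.
- The function $\sigma\mapsto\mathbb Ef(\rho-\rho'+\sigma G)$ is positive and continuous on $[0,1]$. Its minimum serves as $c_0$.
- The function $\log(1+f(x))=\log2-\log(1+e^{-2\rho'x})$ is increasing and concave. Over $\delta\ge\rho'$ and $\sigma\le1$, its expectation is smallest at $(\rho',1)$, where it equals $C(\rho')$.

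The same rule serves for $\mathcal H\subset\mathcal S$.

For $\mathcal M$, take $f(x)=(2p-1)\operatorname{sign}(x)$ with $p=\Phi(\rho')$. A median-zero error gives $\mathbb P(D_t>0)\ge\frac12$ at every positive gap, so $\mathbb Ef(D_t)\ge0$. The function $\log(1+f)$ is bounded. On benchmark instances, $\mathbb P(D_t>0)\ge\Phi(\delta)$ for $\delta>0$. This gives $c_0=(2p-1)(2\Phi(\rho-\rho')-1)$ and $C=\log2-h(p)$.

**Impossibility.** Take $\mathcal Y=\{0,1\}$, $\pi_0(1)=q$, $r=(0,\rho)$ and $a=\rho$. Response $0$ is scored exactly, and response $1$ has independent scores $x_j\sim P:=\mathcal N(\rho,1)$. Let $\varphi(x)$ be the probability of choosing response $1$. The success probability is $\mathbb E_{P^m}\varphi$.

By Lemma A.1, $\varphi$ has mean $q$ whenever $x$ follows an error law from the class that has a density. For $\mathcal G$, Lemma A.2(b) then gives the upper bound of Theorem 2.

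Now let $q=e^{-m\kappa}$, and suppose $\mathbb E_{Q^m}\varphi=q$ for some law $Q$ with $\mathrm{KL}(P\|Q)<\kappa''<\kappa$. Then
$$\mathbb E_{P^m}\varphi\le e^{m\kappa''}q+P^m\Big(\sum_j\log\frac{dP}{dQ}(x_j)>m\kappa''\Big)\longrightarrow0\tag{10}$$
by the law of large numbers. For the following choices, $\mathrm{KL}(P\|Q)$ equals the claimed capacity.

- For $\mathcal K$, take $Q=\mathcal N(0,1)$.
- For $\mathcal G$, take $Q=\mathcal N(0,1+\rho^2)$.
- For $\mathcal S$, take $Q=\frac12\mathcal N(\rho,1)+\frac12\mathcal N(-\rho,1)$.
- For $\mathcal H$, take the same mixture. It lies outside the class, but Lemma A.2(a) gives $\mathbb E_{Q^m}\varphi=q$, because $Q^m$ has a density that is invariant under coordinate sign changes.
- For $\mathcal M$, take $Q=\frac12P(\cdot\mid x>0)+\frac12P(\cdot\mid x<0)$.

For $\mathcal U$, the law $Q_\eta=(1-\eta)P+\eta\,\mathcal N(-\rho(1-\eta)/\eta,1)$ has mean zero, so $\mathbb E_{Q_\eta^m}\varphi=q$. Letting $\eta\to0$ gives $\mathbb E_{P^m}\varphi=q$.

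For $\mathcal C$, put $\gamma(t)=\mathbb E\varphi(t\mathbf 1+g)$. A shared error of variance $\tau^2$ gives $\mathbb E\gamma(\tau G)=q$ for every $\tau>0$. By Lemma A.2(a) and continuity, $\gamma(\rho)+\gamma(-\rho)=2q$. The success probability $\gamma(\rho)$ is thus at most $2q$. Both $\mathcal U$ and $\mathcal C$ therefore have capacity zero.

Finally, consider the relaxation in Remark 4. Applying it to $r=(0,-t)$ and letting $t\downarrow0$ gives $\mathbb E_{Q^m}\varphi\le Lq$ for each $Q$ above that belongs to its class. When $L=e^{o(m)}$, both (10) and the argument for $\mathcal U$ still give a vanishing success probability. ∎
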